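# LOSSLESS LOCAL INTERPOLATION FOR REGRESSION WITH RANDOM DESIGN ON THE TORUS

Claude

*Autonomous unpublished manuscript*

Interpolating scattered data before applying a wavelet method usually inflates variance. Call a linear interpolation rule *lossless* if no linear functional of the interpolant, and so no wavelet coefficient at any level, has larger variance than in the corresponding white noise model. We determine how far a lossless rule must reach if it is to reproduce polynomials of degree less than $k\ge2$. The design consists of $n$ independent points on the $d$-dimensional torus, with a known density bounded away from zero and infinity. The range can be of the order of the largest gap in the design, $(n^{-1}\log n)^{1/d}$, if and only if $d\ge2\lceil3k/2\rceil-2$. In lower dimensions the least range is of order $n^{-1/D}$ for an explicit $D>d$, except that a logarithmic factor is left open in one dimension for each $k\ge4$. We also find, up to logarithmic factors, the optimal trade-off between range and variance inflation. If a stable rule is only required to give all observations equal weight, the critical dimension is $2k$.

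*AMS subject classifications.* Primary 62G08; secondary 60D05, 41A25.

*Key words and phrases.* Critical dimension, minimax matching, polynomial reproduction, stochastic design, variance inflation, wavelet.

## 1. Introduction

The theory of wavelet thresholding starts from empirical coefficients that behave like those of a signal in white noise. When the design is random, a natural way to produce coefficients is to interpolate the data and transform the interpolant. Hall and Turlach (1997) analysed this procedure on the line. They found that it multiplies both the variance term of the risk and the squared threshold by a factor larger than 1. For averages over $\nu$ neighbours on each side the factor is $1+(2\nu)^{-1}$, which at $\nu=1$ is the $3/2$ familiar from convolution kernel estimators [Chu and Marron (1991)]. A wider rule reduces the factor but smears jumps.

Their analysis concerns two particular rules, and leaves open whether the conflict between variance and locality is intrinsic. Later wavelet methods mostly work around it [e.g., Cai and Brown (1999), Kovac and Silverman (2000), Kerkyacharian and Picard (2004)]. Brown, Cai, Low and Zhang (2002) and Reiß (2008) proved asymptotic equivalence with white noise over sufficiently smooth classes, by transformations that are not required to be local.

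In this paper we optimize over all linear rules. We ask for the least range of a rule that reproduces polynomials of degree less than $k$ and inflates no variance at all, or none by more than a factor $1+\delta$. We work on the torus, with a known design density bounded away from zero and infinity.

One case is classical. For $k=1$, a lossless rule with nonnegative weights is a transport plan from the design distribution to the empirical distribution, so the question is that of minimax matching. For uniform design the answer is $n^{-1/2}$ when $d=1$, $n^{-1/2}(\log n)^{3/4}$ when $d=2$ [Leighton and Shor (1989)] and $(n^{-1}\log n)^{1/d}$ when $d\ge3$ [Shor and Yukich (1991)]. García Trillos and Slepčev (2015) treat other densities. We know of no corresponding results for higher orders, where signed weights are generally needed and the marriage lemma does not apply.

For $k=2,3,4,5,6,\ldots$ we find the critical dimensions $4,8,10,14,16,\ldots$. At or above the critical dimension, all inflation can be removed at a constant multiple of the range needed to interpolate at all. In contrast to the Leighton–Shor theorem, no extra logarithm appears at the critical dimension. Below it, the range of a lossless rule must cover a number of design points that grows like a power of $n$, and we identify that power.

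Several ingredients have precedents. Removing the fluctuations of a random sample scale by scale goes back to Ajtai, Komlós and Tusnády (1984), and writing them as a divergence is the basis of the approach of Ambrosio, Stra and Trevisan (2019). Our damping term is the artificial dissipation of finite difference schemes [Kreiss (1964)]. At the critical dimension we need a bounded solution of a divergence equation, a random relative of the problem of Bourgain and Brezis (2003). There we charge the turning of a normal vector to the perimeter lost under smoothing, an idea used for curves by Leighton and Shor (1989), Ding and Wirth (2023) and Otto, Palmieri and Wagner (2025).

## 2. Methodology

**2.1. Model for data.** Let $\mathbb T=(\mathbb R/\mathbb Z)^d$, and let $Y_m=g(X_m)+\xi_m$ for $1\le m\le n$. The $X_m$ are independent, with a density $f$ on $\mathbb T$ that is bounded away from zero and infinity. No smoothness of $f$ is needed. Given the design, the errors are uncorrelated, with mean zero and variance $\sigma^2$.

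**2.2. Interpolation rules.** A *rule* is a family $w_1,\dots,w_n\in L^2(\mathbb T)$, which may depend on $f$ and on the whole design but not on the responses. For $y\in\mathbb R^n$ write $Wy=\sum_my_mw_m$. The interpolant is $Y(x)=\sum_mw_m(x)Y_m$.

The rule has *range* $\rho\le1/8$ if $w_m(x)=0$ whenever $|X_m-x|>\rho$. It has *order* $k$ if, for almost every $x$ and every polynomial $p$ of degree less than $k$,
$$\sum_mw_m(x)\,p(X_m-x)=p(0).$$
Differences of nearby points are represented by short vectors of $\mathbb R^d$. The local averaging and local linear rules of Hall and Turlach have orders 1 and 2. A rule is *$\Lambda$-stable* if $\sum_m|w_m(x)|\le\Lambda$ for almost every $x$.

**2.3. Variance inflation.** The *inflation* of a rule is the least $V$ such that
$$\operatorname{var}\Big(\int Y\phi\ \Big|\ X_1,\dots,X_n\Big)\le V\,\frac{\sigma^2}{n}\int\frac{\phi^2}{f}\qquad\text{for all }\phi\in L^2(\mathbb T).\tag{2.1}$$
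With $V=1$, the right-hand side is the variance in the white noise model with noise intensity $\sigma^2/(nf)$. By duality, (2.1) is equivalent to
$$\int(Wy)^2f\le V\,n^{-1}\sum_my_m^2\qquad\text{for all }y\in\mathbb R^n.\tag{2.2}$$
Constant $y$ shows that $V\ge1$ for every rule of order $k\ge1$. The rule is *lossless* if $V=1$.

A rule is *balanced* if $\int w_mf=1/n$ for each $m$. This is equivalent to (2.1) with $V=1$ for the single function $\phi=f$, so lossless rules are balanced. For uniform design, the variance ratio at this $\phi$ is $n\sum_m(\int w_m)^2$, whose limit is the Hall–Turlach factor.

**2.4. Main theoretical results.** Fix $d\ge1$ and $k\ge2$, and assume the model of Section 2.1. Let $R_n(\delta)$ be the infimum of the ranges of rules of order $k$ with inflation at most $1+\delta$. Put
$$j=\lceil k/2\rceil,\qquad b=\lfloor k/2\rfloor,\qquad d^*=2(k+j-1)=4j+2b-2,$$
$$D_i=d+\Big(1-\frac ib\Big)(4j+2i-d),\qquad D=\max_{i=0,\dots,b}D_i.\tag{2.3}$$
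Then $D_0=4j$ and $D_b=d$, and $D>d$ if and only if $d<d^*$. Call $(d,k)$ *exceptional* if $k\ge4$ and $d=4j-2b+2$.

We write $U_n\lesssim_pU_n'$ if, for each $\eta>0$, there is a $C$ such that $U_n\le CU_n'$ on an event of probability at least $1-\eta$, for all large $n$. The symbol $\asymp_p$ means that this holds in both directions.

**THEOREM 2.1.**

(i) *If $d\ge d^*$, then $R_n(0)\asymp_p(n^{-1}\log n)^{1/d}$.*

(ii) *If $d<d^*$ and $(d,k)$ is not exceptional, then $R_n(0)\asymp_pn^{-1/D}$.*

(iii) *If $(d,k)$ is exceptional, then $n^{-1/D}\lesssim_pR_n(0)\lesssim_pn^{-1/D}(\log n)^{2/D}$.*

The next theorem gives the number of neighbours, $nR_n(\delta)^d$, needed when some inflation is tolerated.

**THEOREM 2.2.** *If $d<d^*$ and $n^{-2j/D}\le\delta=\delta_n\le1$, then*
$$\delta^{-(D-d)/(2j)}\ \lesssim_p\ nR_n(\delta)^d\ \lesssim_p\ (\log n)^4\,\delta^{-(D-d)/(2j)}.$$

The lower bounds in both theorems apply to all rules of order $k$. The upper bounds are attained by $\Lambda_0$-stable rules, where $\Lambda_0$ depends only on $d$, $k$ and the bounds on $f$.

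**THEOREM 2.3.** *Fix $\Lambda\ge\Lambda_0$, and let $R_n'$ be the infimum of the ranges of balanced $\Lambda$-stable rules of order $k$. Then $R_n'\asymp_pn^{-1/(2k)}$ if $d<2k$, and $R_n'\asymp_p(n^{-1}\log n)^{1/d}$ if $d\ge2k$.*

**2.5. Discussion.**

REMARK 2.1 (Thresholds). Suppose the errors are independent and normal, $\sigma$ is known and the rule is lossless. The difference between the two sides of (2.1) is then a covariance form. Adding an independent Gaussian process with that covariance to $Y$ gives, conditionally on the design, exactly
$$dZ=\bar g\,dx+\sigma(nf)^{-1/2}\,dB,\qquad\bar g=\sum_mg(X_m)w_m,$$
where $dB$ is white noise. Reiß (2008) uses this randomization for regular designs.

White noise thresholds therefore apply unchanged at every resolution level. Soft thresholding with nonrandom thresholds is a contraction, so its root mean integrated squared error is within $\|\bar g-g\|_2$ of the white noise value. For a stable rule of range $\rho$, $|\bar g(x)-g(x)|$ is at most a constant times the error of best uniform approximation of $g$, within distance $\rho$ of $x$, by polynomials of degree less than $k$.

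From (2.3), $D-d<4j$. Hence for even $k$ and $g\in C^k$, the rules of Theorem 2.1 have $\|\bar g-g\|_2^2=o_p(n^{-2k/(2k+d)})$, which is negligible beside the minimax risk.

REMARK 2.2 (Variance against locality). For linear reproduction on the circle, a lossless rule needs a range containing of order $n^{3/4}$ design points. Inflation $1+\delta$ needs about $\delta^{-3/2}$ of them. Thus a conflict of the kind seen by Hall and Turlach is present for every rule. For this order it disappears from dimension four onward.

REMARK 2.3 (Balance is not enough). For $k=2$, Theorems 2.1 and 2.3 give the same range. For $k\ge3$ and $d<d^*$ they differ by a power of $n$. The reason is that the difference of the two sides of (2.2) is a nonnegative quadratic form that nearly vanishes on polynomials of degree less than $j$. Each such polynomial imposes an approximate balance condition of its own, and together they raise the effective order from $k$ to $k+j-1$.

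REMARK 2.4 (Restrictions). A balanced rule of order $k\ge2$ on a cube would force $n^{-1}\sum X_m=\int xf(x)\,dx$, an event of probability zero. This is why we use the torus. Our rules use $f$, as the balance condition itself does. We have not determined the logarithmic factors in Theorem 2.1(iii) and Theorem 2.2, and we make no claim about computational cost.

## 3. Numerical values of the exponents

The table evaluates (2.3) for small orders.

| $k$ | $D$ | $d^*$ | exceptional $d$ | critical $d$ for balance |
|---|---|---|---|---|
| 2 | $\max\{4,d\}$ | 4 | none | 4 |
| 3 | $\max\{8,d\}$ | 8 | none | 6 |
| 4 | $\max\{8,(d+10)/2,d\}$ | 10 | 6 | 8 |
| 5 | $\max\{12,(d+14)/2,d\}$ | 14 | 10 | 10 |
| 6 | $\max\{12,(d+28)/3,(2d+16)/3,d\}$ | 16 | 8 | 12 |

The term $D_i$ is due to fluctuations of the design at scale $\rho^{i/b}$. For $k\ge4$, the binding obstruction can therefore lie at a scale strictly between the range and the size of the torus.

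## 4. Proof of Theorem 2.1

**4.1. Preliminaries.** Unless stated otherwise, constants $c,C$ depend only on $d$, $k$ and the bounds on $f$. "With high probability" means with probability tending to 1. The standard Gaussian and symmetrization inequalities that we use are in Ledoux and Talagrand (1991).

Let $\mu=n^{-1}\sum_m\delta_{X_m}$ and $\zeta=\mu-f\,dx$. Let $\rho=2^{-J}\to0$ be nonrandom, and put $\nu=n\rho^d$. Divide $\mathbb T$ into cubic *cells* $I$ of side $\rho$. We write $I^*$ for a cube of cells concentric with $I$ and of side $C\rho$, where $C$ may change from one use to the next. The array of all derivatives of order $r$ is $\nabla^r$, and $\operatorname{div}^r$ is its adjoint, so that $\int\phi\operatorname{div}^rF=\int F\cdot\nabla^r\phi$.

*Gaps.* Partition $\mathbb T$ into equal cubes of volume asymptotic to $\log n/(2n\sup f)$. The expected number of empty cubes diverges, and the events that they are empty are pairwise negatively correlated. By Chebyshev's inequality, some cube is empty with high probability. Near its centre, weights of short range cannot sum to 1. So there is a $c_0>0$ such that
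$$\text{with high probability, no rule of order }k\text{ has range at most }(c_0n^{-1}\log n)^{1/d}.\tag{4.1}$$

*Counts.* Let $N^*$ be the largest number of design points in a cell. If $\nu\ge c_0\log n$, Chernoff's bound gives $EN^*\le C\nu$, and $N^*\le C\nu$ with high probability.

*Wavelets.* Use periodized tensor products of compactly supported orthonormal $C^{2k}$ wavelets with at least $2k$ vanishing moments [Daubechies (1992)]. Let $\Pi$ be the orthogonal projection onto the span of the father wavelets at scale $\rho$. Its kernel has range $C\rho$, and it reproduces polynomials of degree less than $2k$ locally. Since $\zeta(\mathbb T)=0$,
$$u\equiv\Pi\zeta=\sum_\lambda z_\lambda\psi_\lambda,\qquad z_\lambda=h^{-d}\int\psi_\lambda\,d\zeta.$$
Here $h=h(\lambda)\in(\rho,1]$ is the dyadic scale, and $\psi_\lambda$ is $h^{d/2}$ times the orthonormal wavelet.

Integrating $r\le2k$ times along a coordinate that carries a mother wavelet gives
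$$\psi_\lambda=h^r\operatorname{div}^r\Psi_\lambda^r,\qquad|\nabla^t\Psi^r_\lambda|\le Ch^{-t}\quad(t\le2k).\tag{4.2}$$
At each scale the supports of the $\Psi_\lambda^r$ have bounded overlap.

Put $\beta_h=(nh^d)^{-1/2}$. If $\nu\ge\log n$, Bernstein's inequality gives
$$E|z_\lambda|^p\le C_p\beta_h^p\quad(p\ge1),\qquad E\max_{h(\lambda)=h}|z_\lambda|\le C\beta_h\{\log(2/h)\}^{1/2},\tag{4.3}$$
and, with high probability,
$$|z_\lambda|\le C\beta_h(\log n)^{1/2}\quad\text{for all }\lambda.\tag{4.4}$$

Finally, let $\mathcal S_I$ be spanned by the restrictions to $I$ of the polynomials of degree at most $2k-2$ and of the father wavelets at scale $\rho$. Up to translation and scaling, this is a fixed finite-dimensional space. By Bernstein's inequality again, if $\varepsilon>0$ and $\nu\ge C(\varepsilon)\log n$, then with high probability
$$\Big|\int_I\phi\,d\zeta\Big|\le\varepsilon\rho^d\sup_I|\phi|\qquad\text{for all cells }I\text{ and all }\phi\in\mathcal S_I.\tag{4.5}$$

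**4.2. A necessary condition.**

**LEMMA 4.1.** *Let $d<d^*$. For each $\eta>0$ there is a $c_\eta>0$ with the following property. Let $H\in[\rho,1]$ be dyadic and nonrandom, and let $0\le\delta\le(\rho/H)^{2j}$. If $\nu\le c_\eta(H/\rho)^{D-d}$ and $n$ is large, then with probability at least $1-\eta$ no rule of order $k$ and range $\rho$ has inflation at most $1+\delta$.*

PROOF. By (4.1) we may assume that $\nu\ge c_0\log n$, and hence that $N^*\le C\nu$. Suppose that such a rule exists.

*Step 1: reduction to a stable rule.* Follow $W$ by the orthogonal projection, in $L^2(f)$, onto the functions that are polynomials of degree less than $k$ on each cell. This preserves the order, does not increase the inflation and leaves the range at most $C\rho$.

Denote the new rule again by $W$. If $x\in I$, $|y_m|\le1$ for all $m$, and $y_m=0$ for $X_m\notin I^*$, then by (2.2),
$$|Wy(x)|^2\le C\rho^{-d}\int(Wy)^2f\le CN^*/\nu\le C.$$
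So the new rule is $C$-stable.

*Step 2: a nonnegative form.* For a function $\Gamma(x,x')$ defined when $|x-x'|\le C\rho$, put
$$Q[\Gamma]=(1+\delta)\int\Gamma(x,x)\,\mu(dx)-\int\sum_{l,m}w_l(x)w_m(x)\Gamma(X_l,X_m)f(x)\,dx.$$
Stability gives $|Q[\Gamma]|\le C\sup|\Gamma|$, the supremum being over $|x-x'|\le C\rho$. By (2.2), $Q(v,v')=Q[v\otimes\overline{v'}]$ is a nonnegative Hermitian form. It vanishes when the supports of $v$ and $v'$ are more than $C\rho$ apart. Write $Q(v)=Q(v,v)$.

Let $\chi_\theta(x)=\exp(2\pi\mathrm i\,\theta\cdot x)$ for $\theta\in\mathbb Z^d$. Expanding the cosine to degree $2j-2<k$,
$$\Big|\sum_mw_m(x)\chi_\theta(X_m)\Big|\ge\sum_mw_m(x)\cos\{2\pi\theta\cdot(X_m-x)\}\ge1-C(\rho|\theta|)^{2j}.$$
Since $t^2\ge2t-1$, it follows that
$$Q(\chi_\theta)\le\delta+C(\rho|\theta|)^{2j}.\tag{4.6}$$

*Step 3: test functions.* Fix a smooth nonzero function $\omega$ supported in $(0,1)^d$, with $\int\omega=0$. For $\rho\le h\le H$ let $\omega_h$ be the periodization of $h^{-d}\omega(\cdot/h)$, and put
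$$Z(z)=\int\omega_h(x-z)\,\zeta(dx),\qquad\phi(x)=\int\omega_h(x-z)\operatorname{sgn}Z(z)\,dz.$$
Then $\int\phi\,d\zeta=\int|Z|$ and $|\partial^\alpha\phi|\le Ch^{-|\alpha|}$.

Let $|\theta|\le C/H$ and $v_z=\chi_\theta\,\partial^\alpha\omega_h(\cdot-z)$. We have $Q(v_z,v_{z'})=0$ unless $|z-z'|\le Ch$, and always $2|Q(v_z,v_{z'})|\le Q(v_z)+Q(v_{z'})$. Hence, by Parseval's identity in $z$ and (4.6),
$$Q(\chi_\theta\partial^\alpha\phi)\le Ch^d\int Q(v_z)\,dz=Ch^d\sum_{\theta'}\big|\widehat{\partial^\alpha\omega_h}(\theta')\big|^2Q(\chi_{\theta+\theta'})\le Ch^{-2|\alpha|}(\rho/h)^{2j}.\tag{4.7}$$

For $|\alpha|<j$ choose a trigonometric polynomial $t_\alpha$ with $t_\alpha(z)=z^\alpha+O(|z|^{2j})$. One is obtained by replacing each coordinate $z_l$ by a Taylor polynomial of $(2\pi)^{-1}\arcsin$, evaluated at $\sin2\pi z_l$.

The kernel $H^{|\alpha|}t_\alpha\{(x'-x)/H\}$ is a combination of kernels $\chi_\theta\otimes\overline{\chi_\theta}$ with $|\theta|\le C/H$, and its coefficients have absolute sum at most $CH^{|\alpha|}$. When $|x'-x|\le C\rho$ it differs from $(x'-x)^\alpha$ by at most $CH^{|\alpha|}(\rho/H)^{2j}$. The Cauchy–Schwarz inequality for $Q$, with (4.6) and (4.7), therefore gives
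$$\big|Q[\partial^\alpha\phi(x)\,(x'-x)^\alpha]\big|\le C(H/h)^{|\alpha|}(\rho/h)^j(\rho/H)^j.\tag{4.8}$$

*Step 4: raising the order.* Fix $0\le a<j$. Define $\gamma_0=1,\gamma_1,\dots,\gamma_a$ by the polynomial identity
$$\varpi(r)\equiv\prod_{l=k}^{k+a-1}(1-r/l)=\sum_{l=0}^a(-1)^l\gamma_l\binom rl,$$
and let
$$\Gamma(x,x')=\sum_{|\alpha|\le a}\gamma_{|\alpha|}\,\partial^\alpha\phi(x)\,(x'-x)^\alpha/\alpha!.$$
This is a polynomial of degree less than $k$ in $x'$, so $\sum_mw_m(x)\Gamma(X_l,X_m)=\Gamma(X_l,x)$. By Taylor's formula,
$$\Gamma(x+z,x)=\sum_{r<k+a}\varpi(r)\frac{(z\cdot\nabla)^r\phi(x)}{r!}+O\{(|z|/h)^{k+a}\}.$$
The rule annihilates the terms with $1\le r<k$, and $\varpi(r)=0$ for $k\le r<k+a$. Consequently
$$Q[\Gamma]=\int\phi\,d\zeta+O\{\delta+(\rho/h)^{k+a}\}.$$
Put $L=H/\rho$ and $\ell=h/\rho$. Comparing with (4.8), we obtain
$$\int|Z|\le C\big(\ell^{-k-a}+L^{a-j}\ell^{-j-a}\big).\tag{4.9}$$

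*Step 5: choice of scale.* Let $i<b$ attain the maximum in (2.3). Take $a=i+j-b$ and $\ell=L^{1-i/b}$. Then both terms in the bracket in (4.9) equal $\ell^{-(2j+i)}$.

The variance of $Z(z)/\beta_h$ is bounded away from zero and infinity, and $nh^d\to\infty$. By the Berry–Esseen theorem, $P\{|Z(z)|\le t\beta_h\}\le Ct+o(1)$ uniformly in $z$. Markov's inequality, applied to the measure of $\{z:|Z(z)|\le t\beta_h\}$, shows that $\int|Z|\ge t\beta_h/2$ with probability at least $1-Ct-o(1)$.

Since $\beta_h=(\nu\ell^d)^{-1/2}$, on this event (4.9) implies
$$\nu\ge ct^2\ell^{4j+2i-d}=ct^2L^{D-d}.$$
Choosing first $t$ and then $c_\eta$ small gives a contradiction. $\square$

**4.3. Construction of rules.** Put $r_a=k+a-1$ for $1\le a\le j$.

**LEMMA 4.2.** *There is an $\varepsilon>0$ with the following property. Suppose that (4.5) holds and that*
$$u=u_0+\sum_{a=1}^j\operatorname{div}^{r_a}F_a,\qquad\|F_j\|_\infty\le\varepsilon\rho^{r_j}.$$
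*Suppose that for $1\le a<j$ and $0\le t<b$ we have $F_a\in C^b$ and*
$$\|\nabla^tF_a\|_\infty\le\varepsilon\rho^{r_a-t}.\tag{4.10}$$
*Suppose also that one of the following holds, for the same $a$ and $t$:*

(A) *$\delta=0$, $u_0=0$ and $\|\nabla^tF_a\|_{d+2}\le\varepsilon\rho^{2j}$;*

(B) *$\delta=(\rho/H)^{2j}$ for some $H\in[\rho,1]$, $\|u_0\|_\infty\le\varepsilon\delta$ and $\|\nabla^tF_a\|_\infty\le\varepsilon\delta H^{r_a-t}$.*

*Then there is a $C$-stable rule of order $k$ and range $C\rho$, with inflation at most $1+\delta$.*

PROOF. *Step 1: damping.* For $v\in L^2$ put $s=\Pi v$ and
$$\mathcal E(v)=\rho^{2j}\|\nabla^js\|_2^2+\|v-s\|_2^2=\langle Tv,v\rangle,\qquad T=\rho^{2j}\Pi(-\Delta)^j\Pi+\mathrm{Id}-\Pi.$$
Call an operator $A$ *local* if $Av$ on each cell $I$ depends only on $v$ on $I^*$. Call it *null* if, in addition, $Av=0$ on $I$ whenever $v$ is a polynomial of degree less than $k$ on $I^*$. Because $k\le2j$, the operator $T$ is null. Also $\|T\|\le C$.

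If $A$ is local and annihilates polynomials of degree less than $j$ in this sense, then
$$\|Av\|_2^2\le C\|A\|^2\mathcal E(v).\tag{4.11}$$
Indeed, $\|Av\|_{L^2(I)}\le\|A\|\,\|v-p\|_{L^2(I^*)}$ for each such polynomial $p$. Choose $p$ to approximate $s$ on $I^*$, apply Poincaré's inequality and sum over cells. In particular, (4.11) applies to null operators, and it gives
$$\rho^{2r}\|\nabla^rs\|_2^2\le C\mathcal E(v)\qquad(j\le r\le2k).\tag{4.12}$$

*Step 2: least squares.* Given $y$, let $v$ be the least squares polynomial of degree less than $k$, fitted separately on each cell. By (4.5), for small $\varepsilon$, it is well defined and
$$c\|v\|_2^2\le\int v^2d\mu\le n^{-1}\sum_my_m^2,\qquad\sup_I|v|\le C\max_{X_m\in I}|y_m|.\tag{4.13}$$
We shall find a null operator $A$, with $\|A\|\le C\varepsilon$, such that for all these piecewise polynomials $v$,
$$\Big|\int v^2d\zeta-2\langle Av,v\rangle\Big|\le C\varepsilon\{\mathcal E(v)+\delta\|v\|_2^2\}.\tag{4.14}$$

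*Step 3: fluctuations within cells.* On piecewise polynomials define the symmetric form
$$B_I(v,v')=\int_I\{vv'-\Pi(\Pi v\cdot\Pi v')\}\,d\zeta.$$
The integrand belongs to $\mathcal S_I$, so
$$|B_I(v,v')|\le C\varepsilon\|v\|_{L^2(I^*)}\|v'\|_{L^2(I^*)}.$$
The form vanishes when both arguments are polynomials of degree less than $k$ on $I^*$. If $p_Iv$ is the polynomial that agrees with $v$ on $I$, we therefore have $B_I(v,v)=B_I(v-p_Iv,v+p_Iv)$.

Define $A_0$ by
$$2\langle A_0v,v'\rangle=\sum_IB_I(v-p_Iv,\ v'+p_Iv'),$$
where general $L^2$ arguments are first projected onto piecewise polynomials. Then $A_0$ is null, $\|A_0\|\le C\varepsilon$, and
$$\int v^2d\zeta=2\langle A_0v,v\rangle+\int s^2u.$$

*Step 4: larger scales.* The term $\int s^2u_0$ is at most $\varepsilon\delta\|v\|_2^2$ in absolute value. By Leibniz's rule, $\int F_a\cdot\nabla^{r_a}(s^2)$ is a finite sum of terms
$$\int F\,\partial^\alpha s\,\partial^{\alpha'}s,\qquad|\alpha|+|\alpha'|=r_a,\quad|\alpha|\le|\alpha'|,$$
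with $F$ a component of $F_a$.

If $|\alpha'|\ge k$, the term is the quadratic form of $(\partial^\alpha\Pi)^*F\,\partial^{\alpha'}\Pi$. This operator is null and has norm at most $C\varepsilon$. Let $A$ be $A_0$ plus half the sum of all these operators.

In the remaining terms $|\alpha'|\le k-1$, so $|\alpha|\ge a$. Also $|\alpha'|\ge j$, because $r_a\ge2j-1$. As long as $|\alpha|<j<|\alpha'|$, integrate by parts to remove one derivative from the last factor. This is never needed when $a=j$. We arrive at terms bounded by
$$\int|\nabla^tF_a|\,|\nabla^rs|\,|\nabla^{r'}s|,\qquad t+r+r'=r_a,\quad t<b,$$
in which either $r,r'\ge j$, or $1\le r<j=r'$.

Terms of the first kind are at most $C\varepsilon\mathcal E(v)$, by (4.12) together with (4.10) or the bound on $F_j$.

For terms of the second kind under (A), use Hölder's inequality and the periodic Sobolev inequality $\|\nabla^rs\|_{2+4/d}\le C\|\nabla^js\|_2$. This again gives the bound $C\varepsilon\mathcal E(v)$.

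Under (B), use instead $H^r\|\nabla^rs\|_2\le C(\|s\|_2+H^j\|\nabla^js\|_2)$, valid for $r\le j$. This gives the bound $C\varepsilon\{\delta\|v\|_2^2+\mathcal E(v)\}$. Thus (4.14) holds.

*Step 5: the rule.* For a constant $\kappa>0$ put
$$Wy=v+f^{-1}(A-\kappa T)v.\tag{4.15}$$
Since $A$ and $T$ are null, this rule has order $k$ and range $C\rho$. It is $C$-stable by (4.13), because each operator above is also bounded on $L^\infty$. By (4.11) and (4.14),
$$\begin{aligned}\int(Wy)^2f&=\int v^2f+2\langle Av,v\rangle-2\kappa\mathcal E(v)+\int\{(A-\kappa T)v\}^2/f\\&\le\int v^2d\mu+C\varepsilon\delta\|v\|_2^2+(C\varepsilon+C\kappa^2-2\kappa)\,\mathcal E(v).\end{aligned}$$
Choose $\kappa$, and then $\varepsilon$, small. By (4.13), the right-hand side is then at most $(1+\delta)n^{-1}\sum y_m^2$. $\square$

**4.4. A Gaussian bound for the critical dimension.** Let $\mathcal W$ be white noise on $\mathbb R^d$ and let $\mathcal C=[-1,2]^d$. By the field with multiplier $\gamma$ we mean the stationary Gaussian field obtained by applying the Fourier multiplier $\gamma(\theta)$ to $\mathcal W$. Differentiation has multiplier $\mathrm i\theta$.

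**LEMMA 4.3.** *Let $d\ge4$, and let $G$ be a real vector field with multiplier $\gamma$, where $\gamma$ vanishes outside $1<|\theta|\le2^J$ and $|\gamma(\theta)|\le|\theta|^{-d/2}$. Then*
$$E\sup_\varphi\int G\cdot\nabla\varphi\le CJ^{1/2},$$
*where the supremum is over smooth $\varphi$ supported in $\mathcal C$ with $\|\nabla\varphi\|_1\le1$.*

The maximum of $|G|$ can be of order $J$, so the proof must use the fact that $\nabla\varphi$ is a gradient.

PROOF. *Step 1: smoothing.* Let $p_t$ be the $N(0,t\,\mathrm{Id})$ density and $\varphi_t=p_t*\varphi$. Write $\nabla\varphi_t=m_te_t$, with $m_t\ge0$ and $e_t$ a measurable unit vector. Put $\tau(t)=\int m_t\le1$. For $t<t'$, expanding the square gives
$$\iint p_{t'-t}(x-z)\,|e_t(x)-e_{t'}(z)|^2\,m_t(x)\,dx\,dz=2\{\tau(t)-\tau(t')\}.\tag{4.16}$$

Let $t_l=4^{-l}$. For $1\le l\le J$, let $G_l$ have the multiplier $\gamma_l$ that equals $\gamma(\theta)\exp(t_l|\theta|^2/2)$ on $2^{l-1}<|\theta|\le2^l$ and is zero elsewhere. The $G_l$ are independent, $|\gamma_l|\le C2^{-ld/2}$, and
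$$\int G\cdot\nabla\varphi=\sum_{l=1}^J\int m_{t_l}\,G_l\cdot e_{t_l}.\tag{4.17}$$

*Step 2: decomposition by angle.* Take a smooth radial function $\vartheta$, supported in $1/2\le|\theta|\le2$, with $\sum_{i\ge0}\vartheta(2^i\theta)=1$ for $0<|\theta|\le1$. For a unit vector $e$ put $\theta_e=\theta-(\theta\cdot e)e$.

Let $P_{li}(x,e)$ be the scalar field with multiplier $\vartheta(2^{i-l}\theta_e)\,\gamma_l(\theta)\cdot e$. Let $q(x,e)$ be the vector field whose multiplier is that one times $\theta_e/(\mathrm i|\theta_e|^2)$. Then $q\perp e$ and $\nabla\cdot q=P_{li}$. The matrix field
$$M=eq^{\mathsf T}-qe^{\mathsf T}$$
is antisymmetric. Its row-wise divergence in $x$ is $B=P_{li}e-(e\cdot\nabla)q$, and so $e\cdot B=P_{li}$.

These multipliers are supported in a set of volume at most $C2^{ld}2^{-i(d-1)}\le C2^{ld}2^{-3i}$. This is where $d\ge4$ is used. The standard deviations of $P_{li}$, $2^{l-i}M$ and $B$ are thus at most $C2^{-3i/2}$, $C2^{-3i/2}$ and $C2^{-i/2}$, respectively. Each derivative in $e$ costs a factor $C2^i$.

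Take versions of the fields that are smooth in $(x,e)$, and put
$$\Theta_{li}(x)=\operatorname{Lip}_eP_{li}(x,\cdot)+\sup_e|B(x,e)|+2^{l-i}\operatorname{Lip}_eM(x,\cdot).$$
Each term is controlled by the supremum over the sphere of a Gaussian process with standard deviation at most $C2^{-i/2}$ and $L^2$ increments at most $C2^{i/2}|e-e'|$. Dudley's bound and Gaussian concentration give
$$E\exp\{\Theta_{li}(x)^2/\sigma_i^2\}\le2,\qquad\sigma_i^2=C(1+i)2^{-i}.\tag{4.18}$$
Since $|P_{li}|\le\Theta_{li}$, it follows that, almost surely and for almost every $x$, $\sum_iP_{li}(x,e)$ converges uniformly in $e$. By continuity in $e$, its sum is $G_l(x)\cdot e$ for every $e$.

*Step 3: one scale and one angle.* Let $t=t_l$, $t'=4^{i+1}t$ and $p=p_{t'-t}$. Abbreviate $e=e_t(x)$ and $e'=e_{t'}(z)$.

The field $x\mapsto\int p(x-z)M(x,e')\,dz$ is smooth and antisymmetric, so its divergence is orthogonal to $\nabla\varphi_t$. The integration by parts is justified by stationarity and the Gaussian decay of $\varphi_t$. Using also $\int\nabla p=0$, we get
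$$\iint m_t(x)\,e\cdot\big[p(x-z)B(x,e')+\{M(x,e')-M(x,e)\}\nabla p(x-z)\big]\,dz\,dx=0.$$
Now $e\cdot B(x,e')=P_{li}(x,e')+(e-e')\cdot B(x,e')$, which differs from $P_{li}(x,e)$ by at most $|e-e'|\,\Theta_{li}(x)$. Moreover $\int|\nabla p|^2/p=d/(t'-t)\le d\,4^{l-i}$. The Cauchy–Schwarz inequality and (4.16) yield
$$\Big|\int m_t(x)P_{li}\{x,e_t(x)\}\,dx\Big|\le C\{\tau(t)-\tau(t')\}^{1/2}\Big(\int m_t\Theta_{li}^2\Big)^{1/2}.\tag{4.19}$$

*Step 4: summation.* By telescoping, $\sum_l\{\tau(t_l)-\tau(4^{i+1}t_l)\}\le i+1$. Since $m_t\le p_t*|\nabla\varphi|$,
$$\sum_l\int m_{t_l}\Theta_{li}^2\le U_i\equiv\sup_{x\in\mathcal C}\sum_{l=1}^J(p_{t_l}*\Theta_{li}^2)(x).$$
From (4.17) and (4.19), the supremum in the lemma is at most $C\sum_i\{(i+1)U_i\}^{1/2}$.

If $|x-x'|\le2^{-J}$, then $p_{t_l}(x-\cdot)\le Cp_{2t_l}(x'-\cdot)$. So $U_i$ is at most $C$ times the maximum of $\sum_l(p_{2t_l}*\Theta_{li}^2)(x')$ over a net of $C2^{Jd}$ points $x'$. By (4.18), Jensen's inequality and independence in $l$,
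$$E\exp\Big\{\sigma_i^{-2}\sum_l(p_{2t_l}*\Theta_{li}^2)(x')\Big\}\le2^J.$$
Hence $EU_i\le C\sigma_i^2J$. The lemma follows because $\sum_i(i+1)2^{-i/2}<\infty$. $\square$

**4.5. Bound for the design fluctuations.** By the Hahn–Banach theorem,
$$\|u\|_{-r}\equiv\min\{\|F\|_\infty:\operatorname{div}^rF=u\}=\sup\Big\{\int u\phi:\ \phi\in C^\infty(\mathbb T),\ \int\phi=0,\ \|\nabla^r\phi\|_1\le1\Big\}.$$

**LEMMA 4.4.** *If $d\ge2r\ge4$ and $\nu\ge\log n$, then $E\|u\|_{-r}\le C\rho^r(\nu^{-1}\log n)^{1/2}$.*

PROOF. Extend $\phi$ periodically to $\mathbb R^d$, and multiply it by a fixed smooth cutoff that equals 1 on $[0,1]^d$ and is supported in $\mathcal C$. By Poincaré's inequality, the product $\varphi$ satisfies $\|\varphi\|_1+\|\nabla^r\varphi\|_1\le C$.

Let $S$ have multiplier $S_0(\rho\theta)$, where $S_0$ is smooth, real and even, equals 1 near the origin and is supported in the unit ball. Then $\|\varphi-S\varphi\|_1\le C\rho^r$. Write $\varphi^\circ$ for the restriction of $S\varphi$ to $[0,1)^d$, regarded as a function on $\mathbb T$. We have
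$$\int u\phi\le C\rho^r\|u\|_\infty+\int\Pi\varphi^\circ\,d\zeta.$$
By (4.3), $E\|u\|_\infty\le C(\nu^{-1}\log n)^{1/2}$.

For every $v\in L^2$, $\sum_m(\Pi v)(X_m)^2\le CN^*\rho^{-d}\|v\|_2^2$. Symmetrize with Gaussian multipliers, apply the Sudakov–Fernique inequality conditionally on the design, and use $EN^*\le C\nu$. This gives
$$E\sup_\phi\int\Pi\varphi^\circ\,d\zeta\le Cn^{-1/2}\,E\sup_\phi\mathcal W(S\varphi).$$
Since $J\le C\log n$, it remains to bound the last expectation by $C\rho^{r-d/2}J^{1/2}$.

Frequencies $|\theta|\le1$ contribute at most $C$, since $\|\varphi\|_1\le C$. The other frequencies contribute $\int G\cdot\nabla^r\varphi$, where the multiplier of the array $G$ is bounded by $C|\theta|^{-r}$ and vanishes outside $1<|\theta|\le2^J$.

If $d>2r$, then $G$ and $\rho\nabla G$ have standard deviations at most $C\rho^{r-d/2}$. Dudley's bound gives $E\sup_{\mathcal C}|G|\le C\rho^{r-d/2}J^{1/2}$, which suffices. If $d=2r$, apply Lemma 4.3 to each derivative of $\varphi$ of order $r-1$. $\square$

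**4.6. Conclusion.** The lower bound in (i) is (4.1). Those in (ii) and (iii) follow from Lemma 4.1 with $H=1$ and $\delta=0$.

For the upper bounds, fix $\varepsilon$ as in Lemma 4.2 and let $K$ be a large constant. It suffices to verify the hypotheses of that lemma, in case (A), with a probability whose lower limit in $n$ tends to 1 as $K\to\infty$.

*Case $d\ge d^*=2r_j$.* Take the least dyadic $\rho$ with $\nu\ge K\log n$. Put $F_a=0$ for $a<j$. Lemma 4.4 with $r=r_j$, and Markov's inequality, provide $F_j$. This proves (i).

*Case $d<d^*$.* Take the least dyadic $\rho$ with $n\rho^D\ge K$, or with $n\rho^D\ge K(\log n)^2$ if $(d,k)$ is exceptional. Then $\nu$ grows like a positive power of $n$, and $n\rho^{D_i}\ge K$ for every $i$.

For $1\le a<j$ define weights $\pi_a(h)$ as follows. If $2(k+a)\le d$, put $\pi_a(h)=1/J$. Otherwise define $h_a>0$ by $\beta_{h_a}h_a^{k+a}=\rho^{k+a}$, and put $\pi_a(h)=\min(h/h_a,h_a/h)^{1/4}$. In both cases the weights have bounded sum over the scales $h$.

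Say that $\lambda$ *passes test $a$* if
$$|z_\lambda|h^{k+a}\le\varepsilon'\rho^{k+a}\pi_a(h),$$
where $\varepsilon'$ is a small fixed multiple of $\varepsilon$. Put $\lambda$ in class $a$ if test $a$ is the first that it fails, and in class $j$ if it fails none. Define
$$F_a=\sum_{\lambda\text{ in class }a}z_\lambda h^{r_a}\Psi_\lambda^{r_a}.\tag{4.20}$$
By (4.2), $u=\sum_a\operatorname{div}^{r_a}F_a$.

Members of a class $a\ge2$ pass test $a-1$, and this gives the required sup-norm bounds on $F_a$. For class 1,
$$\|\nabla^tF_1\|_\infty\le C\rho^{-t}\sum_hh^k\max_{h(\lambda)=h}|z_\lambda|,$$
and by (4.3),
$$E\sum_hh^k\max_{h(\lambda)=h}|z_\lambda|\le\begin{cases}Cn^{-1/2},&d<2k,\\C\rho^k\nu^{-1/2}(\log n)^{3/2},&d\ge2k.\end{cases}\tag{4.21}$$
As $D\ge2k$, this is at most $\{CK^{-1/2}+o(1)\}\rho^k$, and Markov's inequality applies.

It remains to check the $L^p$ bound in (A), with $p=d+2$ and $a<j$. If $2(k+a)\le d$, then $\beta_hh^{k+a}\le\nu^{-1/2}\rho^{k+a}$ for all $h>\rho$. By (4.4), class $a$ is then empty with high probability.

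Suppose that $2(k+a)>d$. Failure of test $a$ at a scale $h<h_a$ implies $|z_\lambda|/\beta_h>\varepsilon'(h_a/h)^{1/4}$. The moment bounds in (4.3) therefore give
$$\{E(|z_\lambda|^p;\ \lambda\text{ fails test }a)\}^{1/p}\le C\beta_h\min(1,h/h_a)^d.$$
For $t<b$ we have $r_a-t\ge j+a$. Using bounded overlap at each scale,
$$E\|\nabla^tF_a\|_p\le Cn^{-1/2}\sum_hh^{j+a-d/2}\min(1,h/h_a)^d\equiv\Sigma.$$
We must show that $\Sigma/\rho^{2j}$ is small. Put $i=a+b-j$, so that $0\le i<b$ and $k+a=2j+i$.

If $j+a>d/2$, then $\Sigma/\rho^{2j}\le C(n\rho^{4j})^{-1/2}\le CK^{-1/2}$.

If $j+a<d/2$, then $\Sigma\le Cn^{-1/2}h_a^{j+a-d/2}$. Substitute $h_a^{k+a-d/2}=n^{1/2}\rho^{k+a}$, and use the identity $bD_i=(b-i)(4j+2i)+id$. This gives
$$\Sigma/\rho^{2j}\le C(n\rho^{D_i})^{-b/(2k+2a-d)}\le CK^{-b/(2k+2a-d)}.$$

If $j+a=d/2$, then $d=4j-2b+2i$ and
$$\Sigma/\rho^{2j}\le C(n\rho^{4j})^{-1/2}\min\{J,\ 1+\log_+(1/h_a)\}.$$
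There are three possibilities.

- If $i=0$, then $h_a^b=(n\rho^{4j})^{1/2}\ge1$, and the bound is at most $CK^{-1/2}$.
- If $i\ge2$, then $D\ge D_1=4j+(2i-2)/b>4j$. So $n\rho^{4j}$ grows like a positive power of $n$, and the bound tends to zero.
- If $i=1$, then $(d,k)$ is exceptional, and our choice of $\rho$ makes the bound at most $CK^{-1/2}$.

Markov's inequality and Lemma 4.2 complete the proof of (ii) and (iii). $\square$

## 5. Proofs of Theorems 2.2 and 2.3

**5.1. Proof of Theorem 2.2.** For the lower bound, let $L$ be the largest power of 2 with $L^{-2j}\ge\delta$. We may assume $c_\eta\le1$ in Lemma 4.1. Take the largest dyadic $\rho$ with $\nu\le c_\eta L^{D-d}$, and put $H=L\rho$. Then $nH^d\le L^D\le n$, so $H\le1$ and the lemma applies.

For the upper bound, let $L$ be the least power of 2 with $L^{-2j}\le\delta$. Take the least dyadic $\rho$ with $\nu\ge(\log n)^4L^{D-d}$, and put $H=L\rho$. If $H>1$, then $n\rho^D\ge(\log n)^4$, and Theorem 2.1 supplies a lossless rule of range $\rho$ with high probability.

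Suppose that $H\le1$, and that (4.4) and (4.5) hold. We verify case (B) of Lemma 4.2, with $L^{-2j}$ in place of $\delta$. Write $\ell=h/\rho$ and $\beta(\ell)=L^{-(D-d)/2}\ell^{-d/2}$. Then
$$|z_\lambda|\le C(\log n)^{-3/2}\beta(\ell).\tag{5.1}$$
Put $\ell_0=L$, and $\ell_a=L^{(j-a)/b}$ for $1\le a\le j$. The inequalities $D\ge D_0$ and $D\ge D_{a+b-j}$ say that
$$\beta(L)\le L^{-2j},\qquad\beta(\ell_a)\le\ell_a^{-k-a}=L^{a-j}\ell_a^{-j-a}\quad(1\le a\le j).\tag{5.2}$$

Let $u_0$ collect the terms of $u$ with $h>H$. By (5.1) and (5.2), $\|u_0\|_\infty=o(L^{-2j})$. Put $\lambda$ in class $a$ if $\ell_a<\ell\le\ell_{a-1}$, and define $F_a$ by (4.20). In this class,
$$\beta(\ell)\le\min\{\ell^{-r_a},\ L^{-2j}(L/\ell)^{j+a}\}.\tag{5.3}$$
Indeed, the three expressions are constant multiples of powers of $\ell$, so it suffices to compare them at $\ell_a$ and $\ell_{a-1}$. There (5.3) follows from (5.2), $1\le\ell\le L$ and $k\le2j$.

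There are $O(\log n)$ scales. By (5.1), the first bound in (5.3) gives $\|\nabla^tF_a\|_\infty=o(\rho^{r_a-t})$. Since $r_a-t\ge j+a$ for $t<b$, the second gives $\|\nabla^tF_a\|_\infty=o(L^{-2j}H^{r_a-t})$. Lemma 4.2 now yields the required rule. $\square$

**5.2. Proof of Theorem 2.3.** Let $\phi(x)=\cos2\pi x_1$. For a balanced $\Lambda$-stable rule of order $k$ and range $\rho$, Taylor's formula gives
$$\Big|\int\phi\,d\zeta\Big|=\Big|\int\Big\{\sum_mw_m(x)\phi(X_m)-\phi(x)\Big\}f(x)\,dx\Big|\le C\Lambda\rho^k.$$
By the central limit theorem, $n^{-1/(2k)}\lesssim_pR_n'$. With (4.1), this proves the lower bounds.

For the upper bounds, take the least dyadic $\rho$ with $n\rho^{2k}\ge K$ if $d<2k$, and with $\nu\ge K\log n$ if $d\ge2k$. Use (4.2) and (4.21) in the first case, and Lemma 4.4 in the second. With probability arbitrarily close to 1 for large $K$ and $n$, they show that $u=\operatorname{div}^kF$ for some $F$ with $\|F\|_\infty\le\rho^k$. We may also assume (4.5).

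Let $v$ be the cellwise least squares fit to $y$, let $s=\Pi v$, and for $x\in I$ define
$$Wy(x)=v(x)+\frac1{f(x)}\Big\{F(x)\cdot\nabla^ks(x)+\rho^{-d}\int_I(v-s)\,d\zeta\Big\}.$$
Both terms in braces vanish when the nearby data come from a polynomial of degree less than $k$. So the rule has order $k$ and range $C\rho$. It is $C$-stable by (4.5) and (4.13).

Since $\int F\cdot\nabla^ks=\int su=\int s\,d\zeta$, and least squares residuals sum to zero,
$$\int(Wy)f=\int vf+\int v\,d\zeta=\int v\,d\mu=n^{-1}\sum_my_m.$$
Hence the rule is balanced. $\square$

## REFERENCES

AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

AMBROSIO, L., STRA, F. and TREVISAN, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* **173** 433–477.

BOURGAIN, J. and BREZIS, H. (2003). On the equation div $Y=f$ and application to control of phases. *J. Amer. Math. Soc.* **16** 393–426.

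BROWN, L. D., CAI, T. T., LOW, M. G. and ZHANG, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30** 688–707.

CAI, T. T. and BROWN, L. D. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

CHU, C.-K. and MARRON, J. S. (1991). Choosing a kernel regression estimator. *Statist. Sci.* **6** 404–436.

DAUBECHIES, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

DING, J. and WIRTH, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* **172** 1781–1811.

GARCÍA TRILLOS, N. and SLEPČEV, D. (2015). On the rate of convergence of empirical measures in $\infty$-transportation distance. *Canad. J. Math.* **67** 1358–1383.

HALL, P. and TURLACH, B. A. (1997). Interpolation methods for nonlinear wavelet regression with irregularly spaced design. *Ann. Statist.* **25** 1912–1925.

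KERKYACHARIAN, G. and PICARD, D. (2004). Regression in random design and warped wavelets. *Bernoulli* **10** 1053–1105.

KOVAC, A. and SILVERMAN, B. W. (2000). Extending the scope of wavelet regression methods by coefficient-dependent thresholding. *J. Amer. Statist. Assoc.* **95** 172–183.

KREISS, H.-O. (1964). On difference approximations of the dissipative type for hyperbolic differential equations. *Comm. Pure Appl. Math.* **17** 335–353.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

LEIGHTON, T. and SHOR, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

OTTO, F., PALMIERI, M. and WAGNER, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

REIß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

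SHOR, P. W. and YUKICH, J. E. (1991). Minimax grid matching and empirical measures. *Ann. Probab.* **19** 1338–1348.
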